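# A Short Proof of the 25/8 Bound for Decentralized Estimation with Inhomogeneous Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the universal decentralized estimation scheme (DES) of Luo and Xiao, in which sensors quantize noisy observations of a deterministic parameter and a fusion center weights the messages according to their lengths. The noises are additive, bounded, zero mean and pairwise uncorrelated, and each sensor knows its own noise variance. Luo and Xiao proved that the scheme is unbiased and that its Mean Square Error (MSE) is at most 25/8 times that of the Best Linear Unbiased Estimator (BLUE). Their proof rests on the Kantorovich inequality. In this paper, we prove the same theorem without that inequality and without any optimization. The ratio of the two errors is bounded by an average over pairs of sensors, and each term of the average is at most $(1+1+4+\frac14)/2=25/8$. A separate short argument shows that the best constant for this scheme is 9/4. Both upper bounds extend to a version of the scheme for unbounded noises of finite variance, with the BLUE taken over the sensors that transmit.

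## 1 Introduction

A sensor network with narrow communication links cannot deliver its raw measurements to a fusion center. Each sensor must summarize its observation in a few bits, often without knowing the distribution of its noise. When the sensors differ in quality, the fusion center must also decide how much to trust each message. Accuracy is therefore lost in two ways relative to the centralized BLUE: the observations are rounded, and so are the weights.

Schemes that do not depend on the noise distribution are called **universal**. Luo [4] constructed such schemes for bounded, identically distributed noises. Luo and Xiao [5] treated unequal variances by letting the length of a message indicate its weight. Their main result [5, Theorem 4.3] is that the two losses together cost a factor of at most 25/8 in MSE. Power scheduling for universal schemes was subsequently studied in [9], and the subject is surveyed in [10].

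The proof in [5] obtains the constant as $2\cdot\frac{25}{16}$. The factor 2 pays for quantization. The factor 25/16 pays for the weights, and comes from a reverse Cauchy–Schwarz inequality which is proved in an appendix by maximizing a function of all the weights. This is the Kantorovich inequality [3]; see [1] for probabilistic proofs and its earlier history, and Tukey [8] for the effect of approximate weights on a mean. The inequality has short proofs by rescaling and the arithmetic–geometric mean inequality; see [6] and [7, Exercise 5.8]. Substituting one of these for the appendix of [5] gives the simplest earlier route to the theorem that we know.

In this paper, we show that the Kantorovich inequality can be dropped. The weights of the scheme are exactly inversely proportional to the squared quantization steps, so quantization contributes an additive 1 to the constant and need not be charged as a factor of 2. This leaves $\frac{25}{8}-1=\frac12(4+\frac14)$ for the weights, which is enough to estimate a double sum term by term. The scheme and the mean and variance of its quantizer are due to [5], and we rederive what we need. Pairing the terms $(j,k)$ and $(k,j)$ of a double sum is a classical device, familiar from Chebyshev's sum inequality [2]. Our contribution is the observation that it suffices here. We also determine the best constant for the scheme, 9/4, which we have not seen in the literature.

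The rest of the paper has four sections. Section 2 fixes the model. Section 3 treats bounded noises: the whole proof of the theorem of [5] is in Sections 3.1 and 3.2, and the best constant is found in Section 3.3. Section 4 treats unbounded noises, and Section 5 concludes.

## 2 Problem Formulation

There are $K$ sensors and an unknown parameter $\theta\in[-V,V]$, where $V>0$. Sensor $k$ observes

$$x_k=\theta+n_k,\qquad k=1,\dots,K. \tag{2.1}$$

The noises have mean zero and variances $0<\sigma_k^2<\infty$, and are pairwise uncorrelated. We assume neither independence nor the existence of densities. The benchmark is the MSE of the centralized BLUE,

$$D=\left(\sum_{k=1}^K\frac1{\sigma_k^2}\right)^{-1}. \tag{2.2}$$

Sensor $k$ knows $\sigma_k$ and has a local random variable $a_k$ with

$$\mathrm P(a_k=i)=2^{-i},\qquad i=1,2,\dots \tag{2.3}$$

The $a_k$ are independent of one another and of $\mathbf x=(x_1,\dots,x_K)$. The MSE of an estimator $\bar\theta_K$ is $\mathrm E(\bar\theta_K-\theta)^2$, averaged over both the noises and the $a_k$. Logarithms are to base 2.

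## 3 The Universal DES for the Bounded Noise Case

Suppose that $|n_k|\le U$ for all $k$, and put $W=U+V$. Then $|x_k|\le W$ and $\sigma_k<W$. The DES of [5] has two steps.

- Sensor $k$ expands $y_k=(x_k+W)/(2W)\in[0,1]$ in binary as $\sum_{i\ge1}b_{k,i}2^{-i}$, with any fixed convention at dyadic points. It sends the first $M_k$ digits and one randomly chosen later digit:

$$M_k=\left\lceil\log\frac W{\sigma_k}\right\rceil,\qquad m_k=\sum_{i=1}^{M_k}b_{k,i}2^{-i}+2^{-M_k}b_{k,M_k+a_k}. \tag{3.1}$$

- The fusion center decodes $z_k=W(2m_k-1)$ and outputs

$$\bar\theta_K=\sum_k p_kz_k,\qquad p_k=\frac{4^{M_k}}{\sum_j4^{M_j}}. \tag{3.2}$$

We write $h_k=W2^{-M_k}$ for half the quantization step of sensor $k$.

### 3.1 Probabilistic Quantization of the Observations

The first step is the calculation behind [5, Lemma 4.1], carried out for all sensors at once.

**Lemma 3.1.** *The estimator (3.2) is unbiased, and $\mathrm{MSE}\le\sum_kp_k^2(\sigma_k^2+h_k^2)$.*

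**Proof.** Given $\mathbf x$, the random digit in (3.1) has mean $\sum_{i\ge1}2^{-i}b_{k,M_k+i}$, so $m_k$ has mean $y_k$. This digit has variance at most $1/4$ and enters $z_k$ with coefficient $2h_k$. Thus, given $\mathbf x$,

$$z_1,\dots,z_K\text{ are independent},\qquad \mathrm E(z_k\mid\mathbf x)=x_k,\qquad \mathrm{Var}(z_k\mid\mathbf x)\le h_k^2. \tag{3.3}$$

Hence $\mathrm E(\bar\theta_K\mid\mathbf x)=\sum_kp_kx_k$. This sum has mean $\theta$ and, since the noises are uncorrelated, variance $\sum_kp_k^2\sigma_k^2$. The law of total variance gives

$$\mathrm{MSE}=\sum_kp_k^2\sigma_k^2+\sum_kp_k^2\,\mathrm E\,\mathrm{Var}(z_k\mid\mathbf x), \tag{3.4}$$

and the bound follows from (3.3). $\square$

### 3.2 The Factor 25/8

**Theorem 3.2** (Luo and Xiao [5, Theorem 4.3]). *In the model of Section 2 with $|n_k|\le U$, the estimator (3.1)–(3.2) is unbiased and*

$$\mathrm E(\bar\theta_K-\theta)^2\le\frac{25}{8}\left(\sum_{k=1}^K\frac1{\sigma_k^2}\right)^{-1}.$$

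**Proof.** Unbiasedness was shown in Lemma 3.1. Put $t_k=\sigma_k^2/h_k^2$, so that $1\le t_k<4$ by the choice of $M_k$. By (3.2), the product $c=p_kh_k^2$ does not depend on $k$. Lemma 3.1 and (2.2) therefore read

$$\mathrm{MSE}\le c\sum_kp_k(1+t_k),\qquad \frac1D=\frac1c\sum_j\frac{p_j}{t_j}. \tag{3.5}$$

Multiply these relations, and average the terms $(j,k)$ and $(k,j)$:

$$\frac{\mathrm{MSE}}{D}\le\frac12\sum_{j,k}p_jp_k\left(\frac1{t_j}+\frac1{t_k}+\frac{t_k}{t_j}+\frac{t_j}{t_k}\right)\le\frac12\left(1+1+4+\frac14\right)=\frac{25}8.$$

The last inequality holds because $\sum_{j,k}p_jp_k=1$ and the larger of the two ratios lies in $[1,4]$, where $r+1/r$ is increasing. $\square$

**Remark 3.3.** *The proof does not contain the Kantorovich inequality in another form. That inequality bounds $(\sum_kp_kt_k)(\sum_kp_k/t_k)$ by the sharp value 25/16, whereas pairing gives only 17/8. If one first replaces $\sigma_k^2+h_k^2$ by $2\sigma_k^2$, as in [5], the sharp value is needed to reach 25/8. If the two terms are kept apart, the crude value is enough.*

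### 3.3 The Best Constant

This subsection is not needed for Theorem 3.2. We apply to (3.5) the arithmetic–geometric mean argument from the standard proofs of the Kantorovich inequality [6, 7], and show that the resulting constant cannot be lowered.

**Theorem 3.4.** *Under the assumptions of Theorem 3.2, the estimator (3.1)–(3.2) satisfies $\mathrm{MSE}\le\frac94D$. For every $U,V>0$, the constant 9/4 is best possible for this estimator, even when $K=3$, $\theta=0$, and the noises are independent and have densities.*

**Proof.** From $(t_k-1)(4-t_k)\ge0$ we get $1+t_k+4/t_k\le6$. Hence $X=\sum_kp_k(1+t_k)$ and $Y=\sum_kp_k/t_k$ satisfy $X+4Y\le6$. By (3.5),

$$\frac{\mathrm{MSE}}D\le XY\le\frac{(X+4Y)^2}{16}\le\frac94.$$

For the lower bound, take $\theta=0$ and an integer $M\ge1$ so large that $h=W2^{-M}$ satisfies $3h\le U$. Let $\xi_1,\xi_2$ be uniform on $\{-1,1\}$. Let $\xi_3$ be symmetric, with $|\xi_3|=1$ with probability $5/8$ and $|\xi_3|=3$ otherwise, so that $\mathrm E\xi_3^2=4$. Let $u_1,u_2,u_3$ be uniform on $[-1,1]$, and take all six variables independent. For $0<\varepsilon\le1/2$, set

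$$n_1=h(\xi_1+\varepsilon u_1),\qquad n_2=h(\xi_2+\varepsilon u_2),\qquad n_3=h\big((1-\varepsilon)\xi_3+\varepsilon u_3\big).$$

These noises are independent, have mean zero, have densities, and are bounded by $3h$. Their variances

$$\sigma_1^2=\sigma_2^2=h^2\left(1+\frac{\varepsilon^2}3\right),\qquad\sigma_3^2=h^2\left(4(1-\varepsilon)^2+\frac{\varepsilon^2}3\right)$$

lie in $[h^2,4h^2)$. Thus $M_k=M$ and $p_k=1/3$ for each $k$.

Given $\mathbf x$, the variable $z_k$ has mean $x_k$ and is supported on two consecutive multiples of $2h$. Therefore $\mathrm{Var}(z_k\mid\mathbf x)=h^2-\delta_k^2$, where $\delta_k$ is the distance from $x_k$ to the nearest odd multiple of $h$. Here $\delta_k\le|n_k-h\xi_k|\le4\varepsilon h$. Letting $\varepsilon\to0$ in (3.4) and (2.2), we obtain

$$\mathrm{MSE}\to\frac{(1+1+4)h^2+3h^2}9=h^2,\qquad D\to\frac{h^2}{1+1+\frac14}=\frac49h^2.$$

The ratio tends to 9/4. $\square$

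## 4 The Universal DES for the Unbounded Noise Case

We now drop the bound on the noises and follow the design of [5, Section 5.2]. Fix $W>0$ such that $S=\{k:\sigma_k<W\}$ is nonempty. Only the sensors in $S$ transmit.

- Sensor $k\in S$ writes $x_k=2Ws_k(i_k+y_k)$, where $s_k\in\{-1,1\}$ is the sign of $x_k$ (with $s_k=1$ at zero), $i_k\ge0$ is an integer, and $0\le y_k<1$. It sends $s_k$, $i_k$, and the message $m_k$ formed from the digits of $y_k$ by (3.1).

- The fusion center decodes $z_k=2Ws_k(i_k+m_k)$ and applies (3.2), with both sums restricted to $S$.

This fusion rule corrects two slips in formula (5.5) of the December 2004 version of [5]. That formula keeps the offset $-W$ from the bounded case and normalizes over the silent sensors as well, and so is biased as printed.

**Theorem 4.1.** *In the model of Section 2, with $S$ nonempty, the above estimator is unbiased and*

$$\mathrm E(\bar\theta_K-\theta)^2\le\frac94\left(\sum_{k\in S}\frac1{\sigma_k^2}\right)^{-1}.$$

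*Sensor $k\in S$ uses $M_k+1$ bits for $m_k$. Its sign and integer part have expected total binary length at most $1+\log\big(2+\sqrt{\theta^2+\sigma_k^2}\,/W\big)$.*

**Proof.** As before, $\mathrm E(m_k\mid\mathbf x)=y_k$, and the random digit enters $z_k$ with coefficient $\pm2h_k$. So (3.3) holds for the sensors in $S$. After (3.3), the proofs of unbiasedness and of the upper bounds in Section 3 make no use of the noise range. They apply unchanged, giving 25/8 by the argument of Theorem 3.2 and 9/4 by that of Theorem 3.4.

The length of $m_k$ is read off from (3.1). The sign and integer part occupy $1+\lceil\log(1+i_k)\rceil\le1+\log(2+|x_k|/W)$ bits. Jensen's inequality and $\mathrm E|x_k|\le\sqrt{\theta^2+\sigma_k^2}$ give the stated bound. $\square$

## 5 Conclusion

The 25/8 guarantee of Luo and Xiao follows from one application of the law of total variance and one termwise estimate of a double sum. No reverse Cauchy–Schwarz inequality is needed, because the fusion weights are matched exactly to the quantization steps. Keeping the quantization error separate from the sensor noise also shows that the worst-case ratio of their bounded noise scheme to the BLUE is 9/4. This constant belongs to that particular scheme, and we make no claim that it is optimal among all schemes with the same message lengths.
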